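# Multi-Stage Selection under Relaxed Variation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-stage selection problem with $n$ items and $T$ stages in which the number of changes of each item is bounded. This problem is strongly NP-hard, and we ask by which factor the bounds must be relaxed to make it tractable. Let $N=nT$ and fix $\varepsilon>0$. For feasible instances with positive bounds, we give a randomized polynomial-time algorithm whose solution meets all selection constraints exactly, costs at most the optimum, and exceeds the bounds by a factor of $O(\log^{2+\varepsilon}N)$. The exponent is best possible: unless NP has randomized quasi-polynomial-time algorithms, the factor $\log^{2-\varepsilon}N$ cannot be achieved, even if one item is selected per stage and all bounds equal two. If only the total number of changes is bounded, then four additional changes suffice for a randomized polynomial-time algorithm, and none are needed for polynomially bounded integer costs.

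## 1 Introduction

When a plan is revised from one period to the next, the equipment involved often tolerates only a limited number of changes. A basic model for this situation was proposed by Buchheim and Hügging [3]. In each stage, a prescribed number of items must be selected, the costs vary over time, and the variation of the solution is bounded. They show that the problem is tractable if the changes per stage are bounded. If the changes per item are bounded, it is strongly NP-hard, even with one selected item per stage and two changes per item.

This leaves open what can be computed efficiently in the second case, which models the wear of individual units. A multiplicative guarantee on the objective is not meaningful, since adding a constant to all costs of one stage shifts every objective value by the same amount. It is more natural to insist on optimal cost and to ask how many more changes the items must tolerate. In this paper, we determine this factor up to lower-order terms, under a standard complexity assumption.

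### 1.1 Related literature

Multi-stage problems with transition costs were studied by Gupta et al. [9] for matroids and matchings. Bounds on the changes of individual binary variables arise in mixed-integer optimal control [15], and the case of a single variable is treated in [2]. Min-max paging [4] has a related per-item objective, studied there in an online setting. For switch-wise bounds, [3] gives exact algorithms if $n$ or $T$ is fixed or if all bounds equal one. We are not aware of any earlier guarantee for the general problem, or of a hardness result that allows the bounds to be exceeded.

The closest algorithmic work concerns paths and matchings with many packing constraints. Li et al. [12] obtain a polylogarithmic approximation for the robust path problem, in quasi-polynomial time in general and in polynomial time for bounded treewidth. Bamas et al. [1] extend this approach to dynamic programs and combine it with repeated augmentation. For bipartite perfect matching with $\nu$ vertices and $k$ packing constraints, they achieve a violation of $O(\nu^\varepsilon\varepsilon^{-2}\log^3(\nu k))$ in time $\nu^{O(1/\varepsilon)}\operatorname{poly}(k)$. These results do not give our bound. A solution of our problem is a flow of arbitrary value, its capacities may not be violated at all, and its cost may not exceed the optimum.

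We borrow several tools. The linear program on a tree, its top-down rounding and the moment estimate in Lemma 2.5(b) follow [7, 8, 12], and repeated augmentation follows [1]. Shortcuts of small treewidth were introduced by Filtser and Le [6] and studied further by Le et al. [11]; Lemma 2.2 is an explicit variant for paths. Removing a small cost error by a local change is in the spirit of Nägele and Zenklusen [14]. Our lower bound uses the recursive composition and the random sampling of Halperin and Krauthgamer [10] for the group Steiner tree problem; see also [12] for robust paths. It needs a different analysis, because we must bound an upper tail from below and because an item may be switched anywhere.

### 1.2 Problem formulation and contribution

We are given rational costs $c_i^{(t)}$ and selection bounds $K^{(t)}\in\{0,\dots,n\}$ for $i\in[n]$ and $t\in[T]$, where $[k]:=\{1,\dots,k\}$. A *schedule* is a vector $x\in\{0,1\}^{n\times T}$ with $\sum_i x_i^{(t)}=K^{(t)}$ for all $t$. We write

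$$c(x):=\sum_{i,t}c_i^{(t)}x_i^{(t)},\qquad \operatorname{Var}_i(x):=\sum_{t=1}^{T-1}\big|x_i^{(t+1)}-x_i^{(t)}\big| .$$

Given integers $S_i\ge1$, the problem with *switch-wise variation* is

$$\min\ \{c(x): x\text{ is a schedule},\ \operatorname{Var}_i(x)\le S_i\ \ \forall i\in[n]\}. \tag{SW}$$

We assume that the instance is feasible, denote its optimal value by OPT, and put $N:=nT$. An *$\alpha$-relaxed solution* is a schedule $x$ with

$$c(x)\le \mathrm{OPT}\qquad\text{and}\qquad \operatorname{Var}_i(x)\le\alpha S_i\quad\forall i\in[n].$$

Our main result is that the smallest efficiently achievable $\alpha$ is polylogarithmic with exponent two. The upper bounds in Table 1 hold for arbitrary costs and selection bounds. The lower bounds hold even for $K^{(t)}=1$ and $S_i=2$.

| Factor $\alpha$ | Result | Theorem |
|---|---|---|
| $O(\log^{2+\varepsilon}N)$ | randomized polynomial time | 2.6 |
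| $O(\log^2N\,(\log\log N)^3)$ | randomized time $N^{O(\log\log N)}$ | 2.6 |
| $\log^2N/(\log\log N)^9$ | not in randomized quasi-polynomial time, unless SAT has randomized $2^{O(\nu^\delta)}$-time algorithms for all $\delta>0$ | 3.5 |
| $\log^{2-\varepsilon}N$ | not in randomized quasi-polynomial time, unless all of NP is | 3.5 |

Table 1: Computing $\alpha$-relaxed solutions of (SW). Here $\nu$ is the length of the formula.

The algorithm is presented in Section 2 and the lower bound in Section 3. In Section 4, we consider a single bound on the total variation, whose complexity is posed as an open question in [3]. We answer this question for polynomially bounded integer costs, allowing randomization, and up to four additional changes for arbitrary costs.

## 2 Computing relaxed solutions

The algorithm maintains, for each item, a set of times at which it may change. In each round, it samples cycles that modify the current schedule and adds their endpoints to these sets. Then it reoptimizes.

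The analysis separates two kinds of deviation. The number of new endpoints of an item can deviate by about $\log^2N$, but we pay for this only once over all rounds. The number of cycles modifying one item in one stage deviates only by about $\log N$. Hence $O(\log N)$ rounds, each with a sampling rate of $O(\log N)$, suffice.

### 2.1 Reduction to small costs

An *exchange* replaces one selected item by an unselected one in a single stage. It increases the variation of two items by at most two each.

**Lemma 2.1.** *One can compute in polynomial time at most $N+1$ cost vectors with entries in $\{0,\dots,2N^3+2\}$ such that, for every schedule $x^*$, one of these vectors $\hat c$ has the following property. Every schedule $x$ with $\hat c(x)\le\hat c(x^*)$ can be turned into a schedule $x'$ with $c(x')\le c(x^*)$ by at most one exchange.*

*Proof.* Let $u$ be a cheapest schedule, ignoring variation. In each stage, choose a threshold $\tau^{(t)}$ separating the costs of the items selected by $u$ from the others. With $a_i^{(t)}:=|c_i^{(t)}-\tau^{(t)}|$, every schedule satisfies

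$$d(x):=\sum_{i,t}a_i^{(t)}|x_i^{(t)}-u_i^{(t)}|=c(x)-c(u).$$

Let $W$ be zero or an entry of $a$. Replace each entry $a>W$ by $N^3+1$ and each entry $0<a\le W$ by $\lceil N^2a/W\rceil$. Define $\hat d$ like $d$ with the new entries. This function is affine on binary vectors. Adding $N^3+1$ to its coefficients gives a cost vector $\hat c$ that differs from $\hat d$ by a constant on all schedules.

Given $x^*$, take $W$ to be the largest entry of $a$ at which $x^*$ differs from $u$, or zero if $x^*=u$. Then $\hat d(x^*)\le N^3$. So if $\hat d(x)\le\hat d(x^*)$, then $x$ differs from $u$ only at entries $a\le W$. For $W=0$ we are done. Otherwise,

$$d(x)\le \frac{W}{N^2}\hat d(x)\le\frac W{N^2}\hat d(x^*)\le d(x^*)+\frac WN\le\Big(1+\frac1N\Big)d(x^*).$$

The difference between $x$ and $u$ consists of at most $N$ exchanges. Undoing the most expensive one multiplies $d(x)$ by at most $1-1/N$. □

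We will run the algorithm for each of these vectors and apply the best exchange, if any, to each result. Thus we may assume that all costs are nonnegative integers bounded by a polynomial in $N$.

We make two further modifications. By appending stages with zero costs and selection bound $K^{(T)}$, we assume $T=2^h-2$ with $h\ge2$. We also add $n$ *dummy items* without variation bounds. Their cost $C$ per stage is polynomially bounded and exceeds the cost of every schedule of the original items. Neither step changes OPT, and a schedule of cost at most OPT uses no dummy item. Let $M:=2nT$. Every schedule now costs at most $MC$.

### 2.2 Shortcuts and grids

We call the elements of $V:=[T+1]$ *points* and think of stage $t$ as lying between the points $t$ and $t+1$. A pair of points $a<b$ *covers* the stages $a,\dots,b-1$.

The *level* $\ell(t)$ of a point is the exponent of the largest power of two dividing $t$. The points form a complete binary search tree with root $2^{h-1}$, in which the subtree of $t$ is the interval $V_t:=\{s:|s-t|<2^{\ell(t)}\}$.

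Fix an integer $w\ge1$ and put $B:=\lceil h^{1/w}\rceil$ and $k:=2wB$.

**Lemma 2.2.** *One can construct in polynomial time a graph $G$ on $V$ with the following properties.*

(a) *Any two points $a<b$ are joined by an increasing path with at most $k$ edges.*

(b) *Every edge joins a point to one of its ancestors.*

(c) *For each $t$, the set $\partial_t$ of points outside $V_t$ with a neighbor in $V_t$ has at most $2w$ elements.*

*Proof.* For a level $j$ and $r\in\{0,\dots,w-1\}$, let $j_r$ be the smallest multiple of $B^r$ greater than $j$. For each $r$, join every point of level $j$ to the nearest multiples of $2^{j_r}$ on its left and on its right, provided they lie in $V$. We call these its *targets*. Targets are ancestors, so (b) holds.

For (a), let $p$ be the unique point of highest level in $[a,b]$. Levels have $w$ digits in base $B$. From a point of $[a,b]\setminus\{p\}$ with level $j$, let $r$ be the most significant position at which $j$ and $\ell(p)$ differ. Then $j_r\le\ell(p)$, so we can move to the corresponding target in the direction of $p$ without passing $p$. This increases digit $r$ of the level and preserves the higher digits. Hence $p$ is reached from both $a$ and $b$ within $wB$ steps.

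For (c), a neighbor outside $V_t$ of a point $s\in V_t$ must be a target of $s$. Let $j:=\ell(s)$. If $j_r\le\ell(t)$, the corresponding targets lie in $V_t$ or equal $t\pm2^{\ell(t)}$, and the latter are the targets of $t$ for $r=0$. If $j_r>\ell(t)$, then $j_r=\ell(t)_r$ and $V_t$ contains no multiple of $2^{j_r}$, so $s$ and $t$ have the same targets for this $r$. Thus $\partial_t$ consists of targets of $t$. □

A *grid* is the point set of an increasing path in $G$ from $1$ to $T+1$. By (a), the set $V$ is a grid. To *insert* a new point $t$ into a grid, we replace the path edge $\{a,b\}$ with $a<t<b$ by increasing paths from $a$ to $t$ and from $t$ to $b$. This adds fewer than $2k$ points.

Given a grid $P_i$ for each item, a vector $x$ is *compatible* if $x_i^{(t-1)}\ne x_i^{(t)}$ implies $t\in P_i$. A *fractional schedule* is a vector with entries in $[0,1]$ that satisfies the selection constraints.

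**Lemma 2.3.** *If a compatible fractional schedule exists, then a cheapest one can be chosen integral and computed in polynomial time.*

*Proof.* Use one variable in $[0,1]$ for each item and each pair of consecutive points of its grid. In the selection constraints, every column has consecutive ones. The matrix is therefore totally unimodular [16, Chapter 19]. □

### 2.3 Sampling cycles

In this subsection, we fix the grids and a compatible schedule $y$. Dummy items always have the grid $V$.

For each item $i$ and each edge $\{a,b\}$ of $G$ with $a<b$ such that $y_i$ is constant on the covered stages, we introduce an *arc* $e$ of item $i$. It is directed from $a$ to $b$ if this constant is $0$, and from $b$ to $a$ otherwise. Let $\chi_e$ be the change of $y$ obtained by flipping item $i$ on these stages, and let $c(e):=c(\chi_e)$. The arc is *new* if $a\notin P_i$ or $b\notin P_i$.

A *packing* is a set of arcs forming vertex-disjoint directed cycles, possibly none. It crosses each stage equally often in both directions. Adding its vectors $\chi_e$ thus preserves the selection constraints, but it may violate the bounds $0\le x\le1$.

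We use two kinds of *resources*:

- For an original item $i$, let $\rho_i(e):=1/(4kS_i)$ if $e$ is a new arc of $i$.
- For any item $i$ and stage $\tau$, let $\rho_{i,\tau}(e):=1$ if $e$ is an arc of $i$ covering $\tau$.

All other values are zero. Costs and resources are extended additively to sets of arcs.

We now represent the packings by a tree of OR-nodes and AND-nodes. A *profile* at a point $t$ assigns an in-degree and an out-degree in $\{0,1\}$ to each point of $\partial_t$. It describes the arcs having an endpoint in $V_t$. The root is the OR-node given by $2^{h-1}$ and the empty profile.

- An OR-node $(t,\sigma)$ has one AND-child for every consistent choice of a set $D$ of directed edges of $G$ between $t$ and $\partial_t$ and of a profile $\sigma_s$ at each child $s$ of $t$. *Consistent* means that the degrees given by $D$ and the $\sigma_s$ add up to $\sigma$ on $\partial_t$, and to equal in- and out-degree at most one at $t$. Note that $\partial_s\subseteq\partial_t\cup\{t\}$ and $|D|\le2$.
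- The children of this AND-node are fresh copies of the OR-nodes $(s,\sigma_s)$ and one OR-node for each directed edge in $D$.
- The children of the OR-node of a directed edge are leaves called *arc nodes*, one for each arc with this tail and head. The arc of an arc node $v$ is denoted by $e_v$.

A *realization* is a subtree that contains the root, exactly one child of each of its OR-nodes, and all children of each of its AND-nodes. By Lemma 2.2(b), the arc sets of the realizations are exactly the packings. An OR-node $(t,\sigma)$ has $2^{O(w)}$ children. Hence the tree has $nT^{O(w)}$ nodes, and its height is at most $H:=2h+1$.

Let $A(v)$ be the set of arc nodes in the subtree of $v$, and let $A$ be the set of all arc nodes. Consider the linear program

$$\begin{aligned}
\min\quad&\textstyle\sum_{v\in A}c(e_v)z_v\\
\text{s.t.}\quad& z_{\rm root}=M,\quad z\ge0\\
&\textstyle z_v=\sum_{v'\text{ child of }v}z_{v'}&&\text{for all OR-nodes }v\\
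&z_{v'}=z_v&&\text{for all children $v'$ of AND-nodes }v\\
&\textstyle\sum_{v'\in A(v)}\rho(e_{v'})z_{v'}\le z_v&&\text{for all nodes $v$ and resources }\rho\\
&\textstyle\sum_{v\in A}\rho(e_v)z_v\le1&&\text{for all resources }\rho .
\end{aligned}\tag{LP}$$

**Lemma 2.4.** *(LP) is feasible, and its optimal value is at most $\mathrm{OPT}-c(y)$.*

*Proof.* Let $x^*$ be optimal for (SW). For the purpose of this proof, insert the at most $S_i$ points at which $x_i^*$ changes into $P_i$. This adds fewer than $2kS_i$ points. Both $x^*$ and $y$ are compatible with the resulting grids.

Let $Z^*$ contain the arc of item $i$ between any two consecutive points of its refined grid between which $x_i^*$ and $y_i$ differ. Then $\sum_{e\in Z^*}\chi_e=x^*-y$. The arcs of one item cover disjoint sets of stages, and at most $4kS_i$ of them are new. So $\rho(Z^*)\le1$ for every resource.

Since $x^*$ and $y$ are schedules, $Z^*$ crosses each stage equally often in both directions. Thus in-degree and out-degree agree at each point, and $Z^*$ splits into at most $M$ directed cycles. Add empty packings to obtain exactly $M$ packings, and let $z$ be the sum of the incidence vectors of their realizations. Each of them uses at most one unit of every resource, and so do all of them together. Hence $z$ is feasible, and its value is $c(x^*)-c(y)$. □

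Given an optimal solution $z$, we draw a *sample* as follows. Starting at the root, we enter all children of each AND-node reached. At each OR-node $v$ reached, we independently enter one child $v'$, chosen with probability $z_{v'}/z_v$. This yields a packing $Z$, and each node $v$ is reached with probability $z_v/M$. Put $\beta:=8w+2$.

**Lemma 2.5.** *A sample $Z$ satisfies*

(a) $\mathbb E\,c(Z)\le(\mathrm{OPT}-c(y))/M$,

(b) $\mathbb E\exp\big(\rho_i(Z)/(2H)\big)\le\exp\big(1/(HM)\big)$ *for every original item $i$,*

(c) $\mathbb E\,2^{\rho_{i,\tau}(Z)/\beta}\le\exp\big(2/(\beta M)\big)$ *for every item $i$ and stage $\tau$.*

*Proof.* Part (a) follows from Lemma 2.4. Now fix a resource. For a node $v$ with $z_v>0$, let $X_v$ be the amount used in its subtree, conditional on reaching $v$, and let $\mu_v:=\mathbb EX_v$. The constraints of (LP) give $\mu_v\le1$ and $\mu_{\rm root}\le1/M$.

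For (b), we show by induction that every node of height at most $j\le H$ satisfies

$$\mathbb E\,e^{X_v/(2H)}\le e^{\mu_v/(2H-j)}.$$

This is clear at leaves, and it follows from independence at AND-nodes. At an OR-node, the induction hypothesis, convexity and $\mu_{v'}\le1$ for all children give

$$\mathbb E\,e^{X_v/(2H)}\le1+\big(e^{1/(2H-j+1)}-1\big)\mu_v\le1+\frac{\mu_v}{2H-j}.$$

Taking the root and $j=H$ proves (b).

For (c), call an OR-node $(t,\sigma)$ *central* if $\tau,\tau+1\in V_t$. If it is not central, then every arc below it that covers $\tau$ has an endpoint in $\partial_t$, because $V_t$ is an interval. In this case, $X_v\le2|\partial_t|\le4w$. An AND-node has at most one central child, and its other children together contribute a random variable $Y\in[0,\beta]$.

We claim that $\mathbb E\,2^{X_v/\beta}\le1+2\mu_v/\beta$ for all central nodes and their children. The bound is linear in $\mu_v$, so it passes from the children of an OR-node to the node itself. At an AND-node, let $\mu'\le1$ be the mean of the central child, or zero if there is none. Independence and $2^{Y/\beta}\le1+Y/\beta$ yield

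$$\mathbb E\,2^{X_v/\beta}\le\Big(1+\frac{\mathbb EY}\beta\Big)\Big(1+\frac{2\mu'}\beta\Big)\le1+\frac{2(\mu'+\mathbb EY)}\beta .$$

This proves the claim. As the root is central, (c) follows. □

### 2.4 The algorithm

**Theorem 2.6.** *For every integer $w\ge1$, a randomized algorithm computes an $O(w^3\log^{2+2/w}N)$-relaxed solution of any feasible instance of (SW) with probability at least $1-2^{-N}$. Its running time is $N^{O(w)}$ times a polynomial in the input length.*

The choices $w=\lceil2/\varepsilon\rceil$ and $w=\lceil\log\log N\rceil$ give the first two rows of Table 1.

*Proof.* Choose integers $R=O(w\log N)$ and $L=O(\log N)$ such that

$$M^2T^2C\,2^{-R/\beta}\le\tfrac1{16}\qquad\text{and}\qquad(\tfrac34)^LMC\le\tfrac14 .$$

Initially, each original item receives a grid with at most $k+1$ points. Let $y$ be a cheapest compatible schedule, which exists because of the dummy items. We perform $L$ rounds of the following steps.

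1. Solve (LP) for the current grids and the current $y$.
2. Draw $RM$ independent samples, and insert the endpoints of every sampled arc into the grid of its item.
3. Replace $y$ by a cheapest compatible schedule, using Lemma 2.3.

*Cost.* Consider one round, which replaces $y$ by $y'$, and condition on all earlier rounds. Define

$$\hat y:=y+\frac1{4R}\sum_e\chi_e ,$$

where the sum runs over all sampled arcs with multiplicity. This vector is compatible with the new grids and satisfies the selection constraints. By Lemma 2.5(a),

$$\mathbb E\,c(\hat y)\le\tfrac34c(y)+\tfrac14\mathrm{OPT}.$$

By Lemma 2.5(c) and Markov's inequality, the probability that more than $4R$ sampled arcs of a given item cover a given stage is at most $e^{2R/\beta}2^{-4R/\beta}\le2^{-R/\beta}$. If this happens for no item and stage, then $\hat y$ is a fractional schedule, and Lemma 2.3 gives $c(y')\le c(\hat y)$.

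In every case, we have $c(y')\le c(y)\le c(\hat y)+MT^2C$. Indeed, grids only grow, and a packing has at most $T+1$ arcs, each of absolute cost at most $TC$. A union bound over the $M$ pairs of items and stages now gives

$$\mathbb E\,c(y')-\mathrm{OPT}\le\tfrac34\big(c(y)-\mathrm{OPT}\big)+\tfrac1{16}.$$

After $L$ rounds, the expected cost is thus at most $\mathrm{OPT}+\frac12$. Costs are nonnegative integers, so by Markov's inequality the final cost is at most OPT with probability at least $1/(2(MC+1))$.

*Variation.* Let $U_i$ be the total amount of resource $\rho_i$ used by all samples in all rounds. Lemma 2.5(b) holds conditionally on all earlier samples, so $\mathbb E\,e^{U_i/(2H)}\le e^{RL/H}$. Put $\lambda:=\ln(4n(MC+1))$. With probability at least $1-1/(4(MC+1))$, all original items satisfy

$$U_i\le2RL+2H\lambda=O(w\log^2N).$$

Item $i$ has received $4kS_iU_i$ new arcs, and each of them has added fewer than $4k$ points to its grid. Therefore

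$$\operatorname{Var}_i(y)\le|P_i|\le k+1+16k^2S_iU_i=O\big(w^3\log^{2+2/w}N\big)\,S_i .$$

Both guarantees hold together with probability at least $1/(4(MC+1))$. We repeat the whole procedure $4N(MC+1)$ times and keep the cheapest schedule that satisfies the variation guarantee. Finally, Lemma 2.1 transfers the result to the original costs, with at most two additional changes per item. □

## 3 Hardness of computing relaxed solutions

We now show that the exponent two cannot be improved. The notation of this section is independent of Section 2.

In our instances, a cheap schedule corresponds to a large subtree of a tree of height $h$. The variation bounds require this subtree to have small intersections with certain random sets, called colors. For a satisfiable formula, the intersections can be kept constant. For a formula that is far from satisfiable, they behave like a critical branching process with positive variance. Such a process reaches size $h^2$ with a probability that is roughly exponential in $-h$, and we can afford enough colors to observe this event.

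### 3.1 Random colors

We start from the following result.

**Theorem 3.1** (Feige [5]). *Consider formulas in conjunctive normal form with $m$ clauses, in which each clause has three distinct variables and each variable occurs in exactly five clauses. There is a constant $\gamma_0>0$ such that it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma_0m$ clauses.*

We call formulas of the second kind *no-instances*, and we assume throughout that $m$ is sufficiently large.

Let $\Omega$ be the set of the $7m$ pairs $(\kappa,\varphi)$, where $\kappa$ is a clause and $\varphi$ is an assignment of its three variables that satisfies it. For each variable $z$ and each ordered pair of clauses $\kappa,\kappa'$ containing $z$, with $\kappa=\kappa'$ allowed, define a *test*

$$C:=\{(\kappa,\varphi)\in\Omega:\varphi(z)=1\}\cup\{(\kappa',\varphi)\in\Omega:\varphi(z)=0\}.$$

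There are $15m$ tests, counted with multiplicity, and each has at most eight elements. Every element of $\Omega$ lies in exactly 15 tests. So a uniformly random test contains it with probability $1/m$. Put $\gamma:=\gamma_0/75$.

**Lemma 3.2.** *If the formula is satisfiable, then some $A\subseteq\Omega$ with $|A|=m$ meets every test exactly once. For a no-instance, every $A\subseteq\Omega$ satisfies $\Pr(|A\cap C|\ne1)\ge\gamma$ for a uniformly random test $C$.*

*Proof.* For the first claim, restrict a satisfying assignment to each clause.

For the second, suppose that $|A\cap C|\neq1$ for fewer than $15\gamma m$ tests. Call a variable good if $A$ meets all its tests exactly once. For such a variable, the tests with $\kappa=\kappa'$ show that $A$ contains exactly one assignment for each of its clauses. The other tests show that these assignments agree on the variable. Assigning the common values satisfies all clauses with three good variables. Fewer than $75\gamma m$ clauses remain, a contradiction. □

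Let $h$ be an integer with $\ln^5m\le h\le m^{1/7}$, and set

$$g:=h^2,\qquad\theta:=\frac{\ln^4m}h,\qquad p:=\tfrac12(15m)^{-h}e^{-\theta g}.$$

We consider the tree of all words over $\Omega$ of length at most $h$. Choose an independent uniformly random test $C_v$ for each word $v$ of length less than $h$. The resulting *color* $\Gamma$ consists of the empty word and, recursively, all words $v\omega$ with $v\in\Gamma$ and $\omega\in C_v$. A word of length $j$ belongs to $\Gamma$ with probability $m^{-j}$.

A set $F\subseteq\Omega^j$ is *light* if $\Pr(|F\cap\Gamma|\ge g)<p$. Subsets of light sets are light.

**Lemma 3.3.** *Let $F\subseteq\Omega^j$ be light and $X:=|F\cap\Gamma|$. Then*

(a) *each word of length $i\le j$ is a prefix of at most $gm^{j-i}$ words of $F$,*

(b) $\mathbb E\,e^{\theta X}\le2e^{\theta g}$.

*Proof.* For (a), let $v$ be a prefix of $n_v$ words of $F$. Conditional on $v\in\Gamma$, the expected number of these words in $\Gamma$ is $n_vm^{i-j}$. This number is always at most $8^h$, and it reaches $g$ with conditional probability at most $m^hp$. Hence $n_vm^{i-j}\le g-1+(8m)^hp\le g$.

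For (b), explore $\Gamma$ in lexicographic order, revealing each test when its word is visited. Stop at the $(sg)$-th word $f$ of $F\cap\Gamma$, if it exists. Whether a later word of $F$ lies in $\Gamma$ depends only on unrevealed tests and on the tests at the proper prefixes of $f$. Any fixed outcome of the latter tests has probability at least $(15m)^{-h}$. So the conditional probability of finding $g$ further words is at most $(15m)^hp=e^{-\theta g}/2$.

By induction, $\Pr(X\ge sg)\le2^{-s}e^{-s\theta g}$ for all integers $s\ge0$. Multiplying by $e^{(s+1)\theta g}$ and summing over $s$ gives (b). □

The next lemma is the core of the lower bound.

**Lemma 3.4.** *Consider a no-instance. Let $R$ be a prefix-closed set of words such that $R_j:=R\cap\Omega^j$ is light for each $j\le h$. Then $|R_h|<m^h$.*

*Proof.* Suppose otherwise, and put $r_j:=|R_j|/m^j$. Then $r_h\ge1$, and $r_j\le g$ for all $j$ by Lemma 3.3(a).

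*Step 1: choosing a level.* Let $L:=\lfloor h/(1+\log_2g)\rfloor$, so that $L=\Omega(h/\ln m)$. Choose $j$ maximizing $r_j2^{j/L}$. Then $g\ge r_j\ge2^{(h-j)/L}$, and hence

$$j\ge L,\qquad r_j\ge1,\qquad r_i\le2r_j\quad\text{for }j-L\le i\le j. \tag{1}$$

Put $F:=R_j$, and let $v$ be a prefix of $n_v>0$ words of $F$. Let $X_v$ be the number of these words in $\Gamma$, conditional on $v\in\Gamma$. Define

$$\mu_v:=\mathbb EX_v=n_vm^{|v|-j},\qquad\lambda_v:=\ln\mathbb E\,e^{\theta X_v},\qquad\xi_v:=\lambda_v/\mu_v>0 .$$

For $v\in F$, we have $\mu_v=1$ and $\xi_v=\theta$. By Lemma 3.3 and (1), we always have $\mu_v\le g$, and the root satisfies $\xi_{\rm root}\le\theta g+1$.

For $|v|<j$, define a probability vector $\pi$ on $\Omega$ and a number $\Delta_v$ by

$$\pi_\omega:=\frac{n_{v\omega}}{n_v}=\frac{\mu_{v\omega}}{m\mu_v},\qquad\Delta_v:=\mathbb E\,|m\pi(C)-1| ,$$

where $C$ is a random test. Terms with $\pi_\omega=0$ are omitted in the following.

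*Step 2: a large $\Delta_v$ increases $\xi$.* Let $\Phi(\xi):=1/\xi-\ln\xi$, which is decreasing. We claim that

$$\sum_\omega\pi_\omega\Phi(\xi_{v\omega})-\Phi(\xi_v)\ge\tfrac1{24}\min(\mu_v,1)\,\Delta_v^2 . \tag{2}$$

Put $\bar\xi:=\sum_\omega\pi_\omega\xi_{v\omega}$ and $\pi'_\omega:=\pi_\omega\xi_{v\omega}/\bar\xi$. Convexity of $1/\xi$ and Pinsker's inequality give

$$\sum_\omega\pi_\omega\Phi(\xi_{v\omega})-\Phi(\bar\xi)\ge\sum_\omega\pi_\omega\ln\frac{\pi_\omega}{\pi'_\omega}\ge\tfrac12\|\pi-\pi'\|_1^2 . \tag{3}$$

Let $s:=\mu_v\bar\xi$ and $Y:=m\pi'(C)-1$. Then $\mathbb EY=0$, $Y\ge-1$, and $\Delta':=\mathbb E|Y|\le2$. We have $\lambda_{v\omega}=sm\pi'_\omega$, and the subtrees of the children of $v$ are independent. Thus $\lambda_v=s+\ln\mathbb E\,e^{sY}$.

Let $s':=\min(s,1)$. We use Jensen's inequality and the bounds $e^y\ge1+y+y^2/3$ for $y\ge-1$ and $\ln(1+y)\ge y/2$ for $0\le y\le4/3$. They give

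$$\ln\mathbb E\,e^{sY}\ge\frac s{s'}\ln\mathbb E\,e^{s'Y}\ge\frac s{s'}\ln\Big(1+\frac{(s'\Delta')^2}3\Big)\ge\frac{ss'\Delta'^2}6 .$$

So $\xi_v\ge\bar\xi(1+u)$ with $u:=s'\Delta'^2/6\le1$, and therefore

$$\Phi(\bar\xi)-\Phi(\xi_v)\ge\frac u{(1+u)\bar\xi}+\ln(1+u)\ge\frac u2\Big(\frac1{\bar\xi}+1\Big)\ge\frac{\min(\mu_v,1)\Delta'^2}{12}. \tag{4}$$

Since $\Delta_v\le\Delta'+\|\pi-\pi'\|_1$, adding (3) and (4) proves (2).

*Step 3: a small $\Delta_v$ forces high entropy.* We claim that

$$\ln\mu_v-\sum_\omega\pi_\omega\ln\mu_{v\omega}\ge\frac\gamma2-(2+\ln m)\Delta_v . \tag{5}$$

With $a_\omega:=m\pi_\omega\le m$, the left-hand side equals $\mathbb E\sum_{\omega\in C}(-a_\omega\ln a_\omega)$. Let $A:=\{\omega:a_\omega>1/2\}$ and $d_\omega:=|a_\omega-\mathbf 1_A(\omega)|$. Then

$$-a_\omega\ln a_\omega\ge\frac{d_\omega}2-\Big(\frac32+\ln m\Big)(a_\omega-1)_+ .$$

For $a_\omega\le1$, this follows from $-a\ln a\ge a(1-a)$. For $a_\omega>1$, it follows from $a\ln a\le(a-1)(1+\ln m)$.

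Moreover, $\sum_{\omega\in C}(a_\omega-1)_+\le|m\pi(C)-1|$. By Lemma 3.2,

$$\gamma\le\mathbb E\,\big||A\cap C|-1\big|\le\Delta_v+\mathbb E\sum_{\omega\in C}d_\omega .$$

Together, these inequalities give (5).

*Step 4: summing along a random path.* Let $v_0,\dots,v_j$ be the prefixes of a uniformly random word of $F$. The transition probabilities of this path are the vectors $\pi$. All sums below run over $i=j-L,\dots,j-1$.

Taking expectations in (5) and telescoping gives

$$\ln g\ge\mathbb E\ln\mu_{v_{j-L}}\ge\frac{\gamma L}2-(2+\ln m)\sum_i\mathbb E\Delta_{v_i}.$$

As $L=\Omega(\ln^4m)$ and $g\le m$, it follows that $\sum_i\mathbb E\Delta_{v_i}=\Omega(L/\ln m)$. By (1), we also have

$$\mathbb E\frac1{\mu_{v_i}}\le\frac{|R_i|\,m^{j-i}}{|F|}=\frac{r_i}{r_j}\le2 ,$$

so $\mathbb E[1/\min(\mu_{v_i},1)]\le3$. The Cauchy–Schwarz inequality yields

$$\sum_i\mathbb E\big[\min(\mu_{v_i},1)\Delta_{v_i}^2\big]\ge\frac1{3L}\Big(\sum_i\mathbb E\Delta_{v_i}\Big)^2=\Omega\Big(\frac h{\ln^3m}\Big).$$

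Telescoping (2) along the whole path thus shows that $\Phi(\theta)-\Phi(\xi_{\rm root})=\Omega(h/\ln^3m)$. On the other hand,

$$\Phi(\theta)-\Phi(\xi_{\rm root})\le\frac1\theta+\ln\Big(g+\frac1\theta\Big)\le\frac h{\ln^4m}+\ln m\le\frac{2h}{\ln^4m}.$$

For large $m$, this is a contradiction. □

### 3.2 The reduction

**Theorem 3.5.** *Consider (SW) with $K^{(t)}=1$ for all $t$, with $S_i=2$ for all $i$, and with costs in $\{0,\dots,N\}$. Suppose that a randomized algorithm with running time $2^{(\log N)^{O(1)}}$ computes an $\alpha(N)$-relaxed solution with probability at least $2/3$.*

(a) *If $\alpha(N)\le\log^{2-\varepsilon}N$ for some $\varepsilon>0$, then every problem in NP has a randomized quasi-polynomial-time algorithm.*

(b) *If $\alpha(N)\le\log^2N/(\log\log N)^9$, then for every $\delta>0$, satisfiability of formulas of length $\nu$ can be decided in randomized time $2^{O(\nu^\delta)}$.*

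*Proof.* Take a formula as in Theorem 3.1 and a parameter $h$ as above. Let $D:=(7m)^h$, and draw independent colors $\Gamma^1,\dots,\Gamma^Q$, where $2D/p\le Q\le4D/p$.

Call the draw *successful* if every set $F\subseteq\Omega^j$ that is not light, for any $j\in[h]$, satisfies $|F\cap\Gamma^q|\ge g$ for some $q$. The probability of failure is at most $h2^De^{-pQ}\le1/10$.

*Stages.* For each word $v$, we define a *block* $B_v$ and a *segment* $I_v$ of consecutive stages.

- If $|v|=h$, then $B_v$ is a single *final stage*. Otherwise, $B_v$ is the concatenation of the segments $I_{v\omega}$ for $\omega\in\Omega$.
- For nonempty $v$, the segment $I_v$ consists of one *gate stage* $(v,q)$ for each $q$ with $v\in\Gamma^q$, followed by $B_v$.
- For the empty word, the segment equals the block. This is the whole time horizon.

*Items.* There are three kinds of items, each with a set of admissible stages.

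- Each word $v$ with $1\le|v|<h$ has a *cover item*, admissible in $B_v$.
- Each word $v$ with $|v|=h$ has a *leaf item*, admissible in its final stage.
- Each pair $(q,j)\in[Q]\times[h]$ has eight *color items*, admissible in the gate stages $(v,q)$ with $|v|=j$.

An item costs $D+1$ in each inadmissible stage. A cover item costs $1$ in each admissible final stage. All other costs are zero. The instance is feasible, since one item can be selected throughout. It satisfies $N>D$, and both its size and the construction time are at most $\exp(O(h\ln^4m))$.

*Satisfiable formulas.* Let $A$ be as in Lemma 3.2. Call a word *open* if all its letters lie in $A$, and *reached* if it extends an open word by one letter.

For each reached word $v$ that is not open and has $|v|<h$, select its cover item throughout $B_v$. These blocks are disjoint. The remaining stages are the gate stages of the reached words and the final stages of the $7m^h$ reached words of length $h$. In these final stages, select the leaf items.

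Each color contains exactly one open word of each length, and hence at most eight reached words of each length. So the remaining gate stages can be served by distinct color items. Every item changes at most twice, and we obtain $\mathrm{OPT}\le D-7m^h$.

*No-instances.* Assume that the draw is successful, and let $\alpha:=g/9$. We show that no schedule has cost at most $D-7m^h$ and all variations at most $2\alpha$. Suppose that such a schedule exists. It uses items only in admissible stages, and it selects leaf items in at least $7m^h$ final stages.

Consider the stages of $I_v$ in which the cover item of a proper prefix of $v$ is selected. Call $v$ *free* if there is no such stage, *closed* if all stages of $I_v$ are of this kind, and *mixed* otherwise. Extensions of closed words are closed.

The admissible stages of a color item are pairwise nonadjacent, so it is selected at most $\alpha+1$ times. The gate stages of free words are served by color items. Hence each $\Gamma^q$ contains at most $8(\alpha+1)<g$ free words of each length. Since the draw is successful, the free words of each length form a light set. By Lemma 3.4, fewer than $m^h$ words of length $h$ have only free prefixes, counting the word itself as a prefix.

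It remains to bound the effect of the mixed words. Let $f_j$ and $b_j$ be the numbers of free and mixed words of length $j$. Lemma 3.3(a) gives $f_j\le gm^j$. If $v$ is mixed, then the cover item of a proper prefix of $v$ changes inside $I_v$, and this prefix is not closed. Segments of words of equal length are disjoint, so

$$b_j\le2\alpha\sum_{i<j}(f_i+b_i).$$

Starting from $b_0=0$, induction gives $b_j\le8\alpha gm^{j-1}\le g^2m^{j-1}\le gm^j$.

A word whose leaf item is selected has no closed prefix. If not all its prefixes are free, then it is mixed, or it is free and has a mixed prefix. By Lemma 3.3(a), the number of such words is at most

$$\sum_{j=1}^hb_j\,gm^{h-j}\le hg^3m^{h-1}=h^7m^{h-1}\le m^h .$$

Altogether, fewer than $2m^h$ leaf items are selected, a contradiction.

*Choice of $h$.* Suppose that $\alpha(N)\le h^2/9$. We run the assumed algorithm and accept if it returns a schedule with cost at most $D-7m^h$ and all variations at most $2h^2/9$. Satisfiable formulas are accepted with probability at least $2/3$, and no-instances with probability at most $1/10$.

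For (a), take $h:=\lceil\ln^am\rceil$ with a constant $a\ge5$ such that $(a+4)(2-\varepsilon)<2a$. Then $\log^{2-\varepsilon}N=o(h^2)$, and the total running time is quasi-polynomial in $m$.

For (b), take $h:=\lceil m^\eta\rceil$ with a constant $0<\eta<1/7$. Then $\log\log N=\Omega(\ln m)$, so $\alpha(N)=O(h^2/\ln m)$. The running time is $2^{m^{O(\eta)}}$, where $m$ is polynomial in $\nu$ and $\eta$ can be chosen arbitrarily small. □

## 4 Total variation

Finally, we replace the individual bounds in (SW) by the single constraint $\sum_i\operatorname{Var}_i(x)\le S$. We use the following result of Mulmuley et al. [13]. Given a graph with polynomially bounded nonnegative integer edge weights and a target value, a perfect matching of exactly this weight can be found in randomized polynomial time, if one exists.

**Theorem 4.1.** *For feasible instances with a bound $S$ on the total variation and polynomially bounded integer costs, an optimal solution can be found in randomized polynomial time. For arbitrary rational costs, a schedule of at most optimal cost and total variation at most $S+4$ can be found in randomized polynomial time.*

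*Proof.* The second claim follows from the first and Lemma 2.1. For the first, let $C$ be the largest cost and put $K^{(0)}:=K^{(T+1)}:=0$. We construct a graph whose edges have a price and a length, both zero unless specified.

- For each item $i$ and stage $t$, join two vertices $a_{i,t}$ and $b_{i,t}$ by an edge of price $C-c_i^{(t)}$. Using this edge means that $i$ is not selected in stage $t$.
- For $t<T$ and all items $i,j$, join $b_{i,t}$ to $a_{j,t+1}$. This edge has length two if $i\ne j$.
- For $t=0,\dots,T$, add $|K^{(t+1)}-K^{(t)}|$ vertices. Join them to all $a_{i,t+1}$ if $K^{(t+1)}>K^{(t)}$, and to all $b_{i,t}$ otherwise. These edges have length one if $0<t<T$.

By induction over $t$, every perfect matching selects exactly $K^{(t)}$ items in stage $t$. Its price is the cost of this schedule plus a constant. Its length is at least the total variation of the schedule and at most $2N$. Conversely, every schedule arises from a perfect matching whose length equals its total variation: match $b_{i,t}$ to $a_{i,t+1}$ whenever $i$ is selected in both stages, and match the remaining vertices arbitrarily.

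Give each edge the weight $(2N+1)\cdot\text{price}+\text{length}$ and try all target values. Among the matchings found with length at most $S$, choose one of smallest price. □

## 5 Conclusion and future research

For switch-wise variation, optimal cost can be reached in randomized polynomial time if the bounds are relaxed by a factor of $O(\log^{2+\varepsilon}N)$. The exponent two cannot be lowered unless NP has randomized quasi-polynomial-time algorithms. For total variation, an additive relaxation by four is enough.

Several questions remain. Our upper and lower bounds differ by lower-order factors, and we do not know whether $O(\log^2N)$ is achievable in polynomial time. The lower bound relies on the requirement that the cost does not exceed the optimum. For nonnegative costs, a smaller relaxation might suffice if the cost may grow by a constant factor. Finally, the exact complexity of the total variation problem with binary-encoded costs is still open.
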